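# Fixed-Point Iteration with Relative Errors in Arbitrary Norms: A Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning problems, including Bellman equations, ask for the fixed point of a map that contracts by a factor $\gamma$ in a non-Euclidean norm. When the residual is observed with relative error $\alpha$, existing guarantees require $\alpha$ to be polynomially small in $\kappa=1/(1-\gamma)$. We show that the correct threshold is $\Theta(1/\log\kappa)$ for methods that access the space only through linear operations or norm queries. In particular, we develop a nested moving-average algorithm that works in every Banach space. It halves the residual in $\mathrm{poly}(\kappa)$ queries when $\alpha\le c/\log\kappa$, and in $\kappa^{1+o(1)}$ queries when $\alpha=o(1/\log\kappa)$. Conversely, when $\alpha\ge C/\log\kappa$, no linear-span method and no randomized black-box method has any dimension-free query bound. Under absolute error $\delta$, the same arguments identify the optimal residual of linear-span methods as $\Theta(\delta\log\kappa)$. Finally, in the sup norm a coordinatewise method tolerates every $\alpha<1$, although the linear-span lower bound still holds there.

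## 1 Introduction

Finding the fixed point of a contraction $T$ is a basic task in dynamic programming, reinforcement learning, and equilibrium computation. The contraction factor $\gamma$ is typically close to one, so the horizon $\kappa=1/(1-\gamma)$ is large. Moreover, the norm in which $T$ contracts is dictated by the problem and is rarely Euclidean.

In practice, the residual $F(x)=x-T(x)$ is available only approximately, and its error often scales with the residual itself. This happens when the residual is rounded, compressed for communication, or fitted by a weak learner as in boosted value iteration [18]. Such errors need not be random and cannot be assumed to average out. The standard iteration gains only a $1/\kappa$ fraction of the residual per step, so a relative error of that order can cancel all of its progress.

Better tolerances are known in Euclidean spaces. For instance, the extragradient analysis of Vasin et al. [20] allows a relative error of order $\kappa^{-1/2}$. However, it depends on the inner product, and the tolerance is still polynomially small. This leads to the question: **How much relative error can be tolerated when solving a contractive equation in an arbitrary norm?**

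There are two obstacles. For algorithm design, a general norm has *no Pythagorean identity*, so errors enter at first order and *can compound across nested subproblems*. For lower bounds, the perturbed map must defeat every method while remaining *close to a true contraction*.

We answer this question, up to constant factors, for linear-span and black-box algorithms. Our contributions are as follows.

- We develop a nested moving-average (NMA) algorithm that tolerates a relative error of order $1/\log\kappa$ in every Banach space. Below this scale, its query complexity is nearly that of exact fixed-point iteration. To our knowledge, all earlier tolerances are polynomial in $1/\kappa$.
- We prove a matching impossibility result. Above a constant multiple of $1/\log\kappa$, no dimension-free number of queries reduces the residual below one third of its initial value.
- We show that a sign iteration tolerates every relative error below one in the sup norm. Thus, for inexact dynamic programming, the customary linear-span restriction can turn a complexity of $O(\kappa)$ into an unbounded one.

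## 2 Related Work

**Relative Errors in First-Order Methods.** The relative error model goes back to Polyak [16]. For strongly convex minimization, Gannot [10] and Kornilov et al. [13] studied how much error accelerated methods can tolerate, and combined relative and absolute errors were considered in [11, 21].

The closest earlier work is that of Vasin et al. [20]. For Euclidean equations that are $L$-Lipschitz and $\mu$-quasi-strongly monotone, they proved that extragradient converges linearly when $\alpha\lesssim\sqrt{\mu/L}$. They also showed that simultaneous gradient descent ascent can fail once $\alpha\ge\mu/L$.

Recently, Vasin and Gasnikov [19] proved a linear-span lower bound for Euclidean minimization, in which the accelerated convergence factor deteriorates at the scale $\alpha\asymp1/\log(L/\mu)$. That effect is a slowdown, since gradient descent converges for every $\alpha<1$. In our setting, dimension-free solvability itself is lost.

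**Inexact Fixed-Point Iteration.** Sharp residual bounds for exact iterations in normed spaces were developed in [3, 8]. Bravo et al. [4] analyzed inexact averaged iterations for nonexpansive maps. With a persistent error $\delta$, their bound contains a term of order $\delta\sqrt t$ after $t$ steps. Stochastic errors were studied in [5].

In dynamic programming, the linear-span model is used for lower bounds on exact value iteration [12, 14]. Approximate value iteration has a tight policy-loss bound of order $\delta\kappa^2$ [2, 17]. Non-stationary policies [17] and regularized policies [22] improve this dependence, but these techniques do not apply to general contractions.

**Techniques.** Our algorithm uses a hierarchy of regularized problems, an idea from recursive regularization [1] and its extension to Euclidean minimax problems [7]. It also uses the classical resolvent identity [9]. Our lower bound uses zero-chains and random rotations [6, 24], together with a McShane-type extension [15]. The new ingredients are a comparison argument under which errors do not compound across levels, and a norm in which residuals add across scales while oracle errors do not.

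## 3 Preliminaries

We first recall how the standard iteration reacts to errors, and then specify the algorithms under study.

### 3.1 Inexact Fixed-Point Iteration

Let $(X,\|\cdot\|)$ be a real Banach space, let $T:X\to X$, and write $F(x)=x-T(x)$.

**Assumption 1.** For some $\gamma\in(0,1)$, we have $\|T(x)-T(x')\|\le\gamma\|x-x'\|$ for all $x,x'\in X$.

**Assumption 2.** A query at $x$ returns a vector $G(x)$ with
$$\|G(x)-F(x)\|\le\alpha\|F(x)\|+\delta, \tag{1}$$
where $\alpha\in[0,1)$ and $\delta\ge0$. The answer may be adversarial and may depend on earlier queries.

If $x_*$ is the fixed point, then $\kappa^{-1}\|x-x_*\|\le\|F(x)\|\le2\|x-x_*\|$. We therefore measure accuracy by the residual. The standard step $x^+=x-G(x)$ satisfies
$$\|F(x^+)\|\le\gamma\|F(x)\|+(1+\gamma)\big(\alpha\|F(x)\|+\delta\big).$$
This bound is useful only for $\alpha<(1-\gamma)/(1+\gamma)$. Even when $\alpha=0$, it leaves a residual of order $\delta\kappa$.

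### 3.2 Problem Setup

We seek query bounds that hold in every space, independently of its dimension. For lower bounds, we take $x_0=0$ and consider two classes of algorithms.

- A **span algorithm** chooses each query, and its output, in the linear span of the earlier answers. The coefficients are unrestricted. They may even depend on full knowledge of $T$ and the norm.
- A **black-box algorithm** is a possibly randomized algorithm that may query and output arbitrary points of $\mathbb R^d$. It knows $d,\gamma,\alpha,\delta$, but it accesses the norm only through queries. A norm query at $x$ returns $\|x\|$ with error at most $\xi\|x\|$, for a fixed and arbitrarily small $\xi>0$. Both kinds of queries are counted.

**Notation:** Throughout, $\kappa=1/(1-\gamma)$. The Euclidean norm is $|\cdot|$, the sup norm is $\|\cdot\|_\infty$, and $\mathbf 1$ is the all-ones vector.

## 4 Methodology

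Our method has one integer parameter $K\ge2$. Define
$$\theta=\frac1K,\qquad m=\lceil\log_K(6\kappa)\rceil,\qquad n=\lceil8K\ln(48K)\rceil,\qquad s_j=(1-\theta)K^j\quad(0\le j\le m). \tag{2}$$
It maintains moving averages $z_1,\dots,z_m$ and a top anchor $y_m$. The other anchors are functions of this state and always satisfy
$$y_{j-1}=\theta y_j+(1-\theta)z_j,\qquad 2\le j\le m. \tag{3}$$

---

**Algorithm 1: Nested Moving Averages (NMA)**

**Input:** $x_0$, $\gamma$, $K$.

For each stage $k=0,1,\dots$:

1. Query $g=G(x_k)$ and set $z_1=\dots=z_m=x_k$.
2. For $i=1,\dots,32m$, set $y_m=x_k+s_m\big(1-\frac{i}{32m}\big)g$ and call $\mathrm{Sweep}(m)$.
3. Set $x_{k+1}=z_1$.

$\mathrm{Sweep}(0)$: query $G(z_1)$ and set $z_0=\theta y_1+(1-\theta)\big(z_1-G(z_1)\big)$.

$\mathrm{Sweep}(j)$ for $j\ge1$:

1. Repeat $n$ times: call $\mathrm{Sweep}(j-1)$, then update $z_j\leftarrow\frac34z_j+\frac14z_{j-1}$.
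2. Call $\mathrm{Sweep}(j-1)$ once more.

---

The variable $z_j$ tracks the solution of the regularized equation $z+s_jF(z)=y_j$. Eq. (3) expresses this equation through the better-conditioned one at level $j-1$. Each average is refreshed only after all faster averages have settled, which is why every sweep ends with a call to the level below.

The top anchor starts near $x_k+s_mg$, where $x_k$ almost solves every regularized equation. It then moves to $x_k$, where the top-level solution has a much smaller residual. Moving it in small increments keeps the residual controlled at every query point, and hence controls the relative part of the oracle error.

The algorithm stores $O(m)$ vectors, uses predetermined coefficients, and never evaluates a norm. It belongs to both classes of Section 3.2.

## 5 Theoretical Analysis

We first state the convergence guarantee and then the matching lower bound. All proofs are in Appendix A.

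**Theorem 1.** *Under Assumptions 1–2, let $K\ge2$ and $\alpha\le\frac1{512Km}$. Then Algorithm 1 satisfies*
$$\|F(x_k)\|\le\max\big\{2^{-k}\|F(x_0)\|,\ 256Km\,\delta\big\}\qquad\text{for all }k\ge0.$$
*Each stage uses $1+32m(n+1)^m$ queries.*

**Remark 1.** The cost of a stage is at most $33m(n+1)(6\kappa)^{\ln(n+1)/\ln K}$, and the exponent tends to $1$ as $K\to\infty$. Thus, for every $\zeta>0$ there is $c_\zeta>0$ with the following property. If $\delta=0$ and $\alpha\le c_\zeta/\log(6\kappa)$, the residual is reduced by a factor $\epsilon\le1/2$ in
$$O_\zeta\big(\kappa^{1+\zeta}\log(1/\epsilon)\big)$$
queries. If $\alpha=o(1/\log\kappa)$, letting $K$ grow slowly gives $\kappa^{1+o(1)}\log(1/\epsilon)$. The exponent $1$ is optimal for span algorithms at high accuracy, even with an exact oracle [12, 14]. We have not optimized the numerical constants.

The result extends to Lipschitz equations. An operator $Q$ is *$\mu$-strongly accretive* if
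$$\|x-x'+s(Q(x)-Q(x'))\|\ge(1+s\mu)\|x-x'\|\qquad\text{for all }x,x'\text{ and }s>0.$$
In a Hilbert space, this is strong monotonicity.

**Corollary 1.** *Let $Q:X\to X$ be $L$-Lipschitz and $\mu$-strongly accretive, and use Eq. (2) with $\kappa=1+4L/\mu$. Suppose $Q$ is observed with relative error at most $\frac1{2048Km}$. Then a point $x_k$ with $\|Q(x_k)\|\le2^{1-k}\|Q(x_0)\|$ can be found in*
$$k\,\big(1+32m(n+1)^m\big)\,\lceil\log_2(1024Km)\rceil$$
*queries.*

**Theorem 2.** *Let $\kappa\ge4$ and $\ell=\lfloor\log_2\kappa\rfloor-1$. Suppose $r>0$ satisfies*
$$\alpha r+\delta\ge\frac{32r}{\ell}. \tag{4}$$
*For every query budget $N\ge1$, the following statements hold, with instances satisfying Assumptions 1–2 and $\|F(0)\|=3r$.*

*(a) There is an instance in some $(\mathbb R^d,\|\cdot\|_\infty)$ on which every span algorithm outputs $\hat x$ with $\|F(\hat x)\|_\infty\ge r$. Moreover, $T$ is order preserving and $T(x+c\mathbf 1)=T(x)+\gamma c\mathbf 1$ for all $c\in\mathbb R$.*

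*(b) If $\alpha>0$, then for every black-box algorithm there is a finite-dimensional instance on which $\|F(\hat x)\|\ge r$ with probability at least $0.99$.*

**Remark 2.** For $\delta=0$, Eq. (4) reads $\alpha\ge32/\ell$. Theorems 1 and 2 therefore place the tolerance of both classes at $\Theta(1/\log\kappa)$.

For $\delta>0$, we may take $r=\ell\delta/32$. Hence, when $\alpha$ meets the condition of Theorem 1 with $K=2$, the best dimension-free residual is $\Theta(\delta\log\kappa)$. For black-box algorithms, this lower bound requires $\alpha>0$, however small.

Since $I-T$ is $2$-Lipschitz and $\kappa^{-1}$-strongly accretive, the tolerance in Corollary 1 also has the optimal order.

The map in Theorem 2(a) has the order and shift properties of a discounted dynamic programming operator. Nevertheless, such instances become easy once an algorithm may leave the span and use the coordinates of the sup norm.

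**Theorem 3.** *Under Assumptions 1–2 in $(\mathbb R^d,\|\cdot\|_\infty)$, define*
$$r_\infty=\frac{\delta}{1-\alpha},\qquad r_0=\frac{\|G(x_0)\|_\infty+\delta}{1-\alpha},\qquad r_t=r_\infty+\Big(1-\frac{1-\alpha}{2\kappa}\Big)^t(r_0-r_\infty).$$
*Then the iteration*
$$x_{t+1}=x_t-\eta_t\,\mathrm{sign}(G(x_t)),\qquad \eta_t=\tfrac12(1-\alpha)(r_t-r_\infty),$$
*satisfies $\|F(x_t)\|_\infty\le r_t$ for all $t$.*

**Remark 3.** For a Bellman optimality operator, a policy that is greedy with respect to $x$ loses at most $2\gamma\kappa\|F(x)\|_\infty$ [23]. With absolute errors, Theorems 1 and 3 thus give value functions whose stationary deterministic greedy policies have asymptotic loss $O(\delta\kappa\log\kappa)$ and $O(\delta\kappa)$, respectively. The corresponding tight bound for approximate value iteration is $\Theta(\delta\kappa^2)$.

**Challenges.** There are about $\log\kappa$ levels, so losing a constant factor in accuracy at each level would again require a polynomially small $\alpha$. Lemma 3 avoids this loss by comparing the iterates with an arbitrary point, using only convex combinations. Each level then contributes one additive term of order $K$ times the oracle error to the residual.

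The lower bound must show that these additive terms really accumulate. Under a sum of block norms, the oracle errors would add up along with the residuals. Under a maximum, neither would. The norm in Eq. (9) sums the residuals, takes the maximum of the errors, and still makes the true map a contraction.

## 6 Conclusion

We determined the relative error that span and black-box algorithms can tolerate for contractions in arbitrary norms. The threshold is $\Theta(1/\log\kappa)$: asymptotically below it, nearly linear complexity in $\kappa$ is possible, and above it there is no dimension-free bound. Theorem 3 shows that methods tailored to a particular norm can do better. Whether the same lower bound holds for all algorithms in some family of fully known norms remains open.

## Appendix A: Proof

### A.1 Upper Bound

**Lemma 1.** *For every $s>0$ and $y\in X$, the equation $p+sF(p)=y$ has a unique solution $J_s(y)$. The map $J_s$ is $(1+s/\kappa)^{-1}$-Lipschitz.*

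*Proof.* The solutions are the fixed points of the contraction $p\mapsto(y+sT(p))/(1+s)$. Moreover,
$$\|p-p'+s(F(p)-F(p'))\|\ge(1+s-s\gamma)\|p-p'\|=(1+s/\kappa)\|p-p'\|.\qquad\square$$

For the current state of the algorithm, we introduce the auxiliary maps
$$\Phi_1(z)=\theta y_1+(1-\theta)T(z),\qquad \Phi_j(z)=J_{s_{j-1}}\big(\theta y_j+(1-\theta)z\big)\quad(2\le j\le m).$$
Each $\Phi_j$ is $(1-\theta)$-Lipschitz in $z$ and $\theta$-Lipschitz in $y_j$. Let $p_0=\Phi_1(z_1)$ and $p_j=J_{s_j}(y_j)$ for $j\ge1$. Then
$$\Phi_j(z_j)=p_{j-1},\qquad\Phi_j(p_j)=p_j\qquad(1\le j\le m). \tag{5}$$
The first identity follows from Eq. (3). The second follows by substituting $y_j=p_j+s_jF(p_j)$ and using $\theta s_j=s_{j-1}$ and $s_0=1-\theta$.

We measure the tracking errors by
$$u_j=\frac{\|z_j-p_j\|}{s_j}\quad(0\le j\le m),\qquad v_j=\frac{\|z_j-p_{j-1}\|}{s_{j-1}}\quad(1\le j\le m).$$
The quantity $v_i$ depends only on $y_m$ and $z_i,\dots,z_m$. Hence $\mathrm{Sweep}(j)$ does not change $v_i$ for $i>j$. For $j\ge1$, it also leaves $y_j$ and $p_j$ unchanged.

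**Lemma 2.** *For $1\le j\le m$, the following statements hold.*

*(a) $u_j\le v_j$.*

*(b) If $y_j$ moves by $\Delta$ while $z_1,\dots,z_j$ stay fixed, each of $v_1,\dots,v_j$ changes by at most $\|\Delta\|/s_j$.*

*(c) If $v_1,\dots,v_j\le E$, then $\max_{1\le i\le j}\|z_i-p_j\|\le3Es_j$ and $\|F(z_1)-F(p_j)\|\le2jE$.*

*Proof.* (a) By Eq. (5), $\|z_j-p_j\|\le\|z_j-p_{j-1}\|+(1-\theta)\|z_j-p_j\|$. Rearranging gives the claim, since $\theta s_j=s_{j-1}$.

(b) For $i\le j$, the anchor $y_i$ moves by $\theta^{j-i}\Delta$. Thus $p_{i-1}$ moves by at most $\theta^{j-i+1}\|\Delta\|=s_{i-1}\|\Delta\|/s_j$.

(c) For $2\le i\le j$, part (a) gives
$$\|z_i-z_{i-1}\|\le s_{i-1}(v_i+u_{i-1})\le2Es_{i-1}.$$
The first bound follows from $\sum_{i<j}s_i\le s_j$ and $\|z_j-p_j\|\le Es_j$.

For the second bound, let $f_i=(y_i-z_i)/s_i$. The definitions give
$$F(z_1)-f_1=\frac{z_1-p_0}{s_0},\qquad f_{i-1}-f_i=\frac{z_i-z_{i-1}}{s_{i-1}},\qquad f_j-F(p_j)=\frac{p_j-z_j}{s_j}.$$
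Adding these identities, with $i=2,\dots,j$ in the middle one, yields $\|F(z_1)-F(p_j)\|\le E+2(j-1)E+E$. $\square$

The next lemma shows that the oracle error has the same normalized effect at every level. Set $\rho=1/(48K)$, so that $(1-\theta/8)^n\le\rho$ by Eq. (2).

**Lemma 3.** *Let $j\ge1$, and suppose every answer during a call of $\mathrm{Sweep}(j)$ has error at most $e$. Let $q\in X$, $B\ge0$, and*
$$A\ge\|y_j-q-s_jF(q)\|+s_je.$$
*If $\max_{1\le i\le j}\|z_i-q\|\le A+B$ at the start of the call, then $\max_{1\le i\le j}\|z_i-q\|\le A+\rho B$ at its end.*

*Proof.* We use induction on $j$. Suppose that, just before one of the calls of $\mathrm{Sweep}(j-1)$,
$$\max_{1\le i\le j}\|z_i-q\|\le A+B'\qquad\text{with }B'\ge0. \tag{6}$$

If $j=1$, this call produces $z_0$ with
$$z_0-q=\theta\big(y_1-q-s_1F(q)\big)+(1-\theta)\big(T(z_1)-T(q)\big)+(1-\theta)\big(F(z_1)-G(z_1)\big).$$
Since $1-\theta=\theta s_1$, we obtain $\|z_0-q\|\le\theta A+(1-\theta)(A+B')=A+(1-\theta)B'$.

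If $j\ge2$, Eq. (3) gives
$$y_{j-1}-q-s_{j-1}F(q)=\theta\big(y_j-q-s_jF(q)\big)+(1-\theta)(z_j-q).$$
Thus the induction hypothesis applies with $A+(1-\theta)B'$ in place of $A$ and $\theta B'$ in place of $B$. After the call,
$$\max_{1\le i\le j-1}\|z_i-q\|\le A+(1-\theta)B'+\rho\theta B'\le A+(1-\theta/2)B'.$$

In both cases, the subsequent update of $z_j$ gives
$$\|z_j-q\|\le A+\tfrac34B'+\tfrac14(1-\theta/2)B'=A+(1-\theta/8)B'.$$
Each of the $n$ repetitions therefore replaces $B'$ in Eq. (6) by $(1-\theta/8)B'$. The final call of $\mathrm{Sweep}(j-1)$ preserves Eq. (6). Starting from $B'=B$ proves the claim. $\square$

**Lemma 4.** *Let $E>0$. Suppose the oracle error is at most $e=E/(16K)$ at every query made while $v_1,\dots,v_m\le E$. Let $0\le j\le m$. If $v_1,\dots,v_m\le E$ at the start of $\mathrm{Sweep}(j)$, then these bounds hold throughout the call. At its end,*
$$u_j\le\frac{E}{8K},\qquad v_i\le\frac E2\quad(1\le i\le j).$$

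*Proof.* For $j=0$, no $v_i$ changes, and $u_0=\|G(z_1)-F(z_1)\|\le e$.

Let $j\ge1$ and assume the claim for $j-1$. Consider a repetition that starts with all $v_i\le E$. After its call of $\mathrm{Sweep}(j-1)$, we have $u_{j-1}\le\theta E/8$ and $v_i\le E/2$ for $i<j$. Mark quantities after the update of $z_j$ by a plus sign. Then
$$\|z_j^+-z_j\|\le\tfrac14s_{j-1}(v_j+u_{j-1})\le\tfrac12s_{j-1}E. \tag{7}$$
If $j\ge2$, the anchor $y_{j-1}$ moves by at most this amount, so Lemma 2(b) gives $v_i^+\le E$ for $i<j$. In addition,
$$\begin{aligned}
v_j^+&\le\frac{\|z_j^+-p_{j-1}\|+\|\Phi_j(z_j)-\Phi_j(z_j^+)\|}{s_{j-1}}\\
&\le\tfrac34v_j+\tfrac14u_{j-1}+\tfrac14(1-\theta)(v_j+u_{j-1})\\
&\le\Big(1-\frac\theta4\Big)v_j+\frac\theta4\cdot\frac E4,
\end{aligned}$$
where the second step uses Eq. (7) and the last step uses $u_{j-1}\le\theta E/8$. Thus all $v_i$ remain at most $E$.

After $n$ repetitions, $v_j\le E/4+\rho E\le E/2$. The final call of $\mathrm{Sweep}(j-1)$ gives $v_i\le E/2$ for $i<j$.

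It remains to bound $u_j$. We have shown that every answer during the call has error at most $e$. By Lemma 2(c), we can apply Lemma 3 with $q=p_j$, $A=s_je$, and $B=3Es_j$. This gives $u_j\le e+3\rho E=E/(8K)$. $\square$

We now combine these lemmas.

*Proof of Theorem 1.* Consider a stage starting at $x$. Let $r>0$ satisfy $r\ge\max\{\|F(x)\|,256Km\delta\}$. We show that the stage ends with residual at most $r/2$. Set
$$E=\frac r{8m},\qquad e=\frac E{16K}=\frac r{128Km}.$$
The conditions on $\alpha$ and $r$ give $2\alpha r+\delta\le e$. In particular, $\|g-F(x)\|\le e$ and $\|g\|\le2r$.

Throughout the stage, $y_m=x+s_m\lambda g$ for some $\lambda\in[0,1]$. Since $x=J_{s_m}(x+s_mF(x))$ and $s_m\ge3\kappa$, Lemma 1 gives
$$\|p_m-x\|\le\tfrac14s_m\|\lambda g-F(x)\|.$$
Using $F(p_m)=\lambda g+(x-p_m)/s_m$, we obtain
$$\|F(p_m)\|\le\lambda(r+e)+\tfrac14\big((1-\lambda)r+\lambda e\big)\le r+2e. \tag{8}$$
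Whenever all $v_i\le E$, Lemma 2(c) therefore gives $\|F(z_1)\|\le r+2e+r/4\le2r$. The oracle error at such a query is at most $2\alpha r+\delta\le e$. This verifies the hypothesis of Lemma 4.

Regard the initial state as having $\lambda=1$. Then $z_j=x$ and $y_j=x+s_jg$ for all $j\ge1$. Consequently,
$$v_j\le\|g-F(x)\|\le E/2,$$
by the definition of $p_0$ for $j=1$, and by Lemma 1 for $j\ge2$.

Each decrement of $\lambda$ moves $y_m$ by $s_m\|g\|/(32m)\le s_mE/2$. By Lemma 2(b), all $v_j$ are then at most $E$. By Lemma 4, the following sweep returns them to at most $E/2$.

At the end of the stage, $\lambda=0$, so the first inequality in Eq. (8) gives $\|F(p_m)\|\le r/4$. Lemma 2(c) then yields $\|F(z_1)\|\le r/4+2mE=r/2$.

The residual bound follows by induction on $k$, letting $r\downarrow0$ if the claimed bound is zero. Finally, $\mathrm{Sweep}(j)$ makes $(n+1)^j$ queries, which gives the stated cost. $\square$

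*Proof of Corollary 1.* Let $s=1/(4L)$, and define $T(x)$ as the unique fixed point of the contraction $p\mapsto x-sQ(p)$. Strong accretivity shows that $T$ contracts by the factor $1/(1+s\mu)$, so its horizon is $1+4L/\mu$. Moreover, $F(x)=sQ(T(x))$, and hence
$$\|F(x)-sQ(x)\|\le\tfrac14\|F(x)\|.$$

Let $\widetilde Q$ be the oracle and $\alpha$ its relative error. To evaluate $F(x)$, iterate $w_{i+1}=x-s\widetilde Q(w_i)$ from $w_0=x$. Then
$$\|w_{i+1}-T(x)\|\le\tfrac{1+\alpha}4\|w_i-T(x)\|+\alpha\|F(x)\|.$$
Thus $x-w_i$ approximates $F(x)$ with relative error at most $2^{-i}+2\alpha$. For $i=\lceil\log_2(1024Km)\rceil$, this is at most $1/(512Km)$, so Theorem 1 applies. The bounds $\frac34\|F(x)\|\le s\|Q(x)\|\le\frac54\|F(x)\|$ complete the proof. $\square$

### A.2 Lower Bound

Let $D=N+1$ and $\omega_j=2^{-j}$. Let $Y$ be the space of pairs $w=(a,b)$, where $a=(a_1,\dots,a_\ell)$ and $b=(b_1,\dots,b_\ell)$ have blocks in $\mathbb R^D$. With the convention $a_0=0$, define the norm
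$$\|(a,b)\|_Y=\max_{0\le k\le\ell}\Big\{8\|a_k\|_\infty+\sum_{j=k+1}^{\ell}\|b_j\|_\infty\Big\}. \tag{9}$$
Let $\varphi(t)=\min\{1,\max\{0,2t\}\}$, and define $H:\mathbb R^D\to\mathbb R^D$ by
$$H(u)=\big(1,\varphi(u_1),\dots,\varphi(u_{D-1})\big).$$
This map is $2$-Lipschitz in the sup norm, and $\|H(u)\|_\infty=1$ for all $u$. The true map $S$ and its perturbation $\widetilde S$ act on the $j$-th pair of blocks by
$$\begin{aligned}
S(a,b)_j&=\big((1-\omega_j)a_j,\ \ (1-\omega_j)b_j+H(\omega_ja_j)\big),\\
\widetilde S(a,b)_j&=\big((1-\omega_j)a_j+H(\omega_ja_j),\ \ (1-\omega_j)b_j+H(\omega_ja_j)\big).
\end{aligned}$$
Finally, for $0\le t\le D$, let $V_t$ be the subspace of pairs $(a,a)$ in which every block is supported on its first $t$ coordinates. In particular, $V_0=\{0\}$.

**Lemma 5.** *The map $S$ is a $\gamma$-contraction on $Y$.*

*Proof.* Fix distinct $w=(a,b)$ and $w'=(a',b')$, and set
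$$A_j=\frac{\|a_j-a_j'\|_\infty}{\|w-w'\|_Y},\qquad B_j=\frac{\|b_j-b_j'\|_\infty}{\|w-w'\|_Y},\qquad c_k=1-\sum_{j>k}B_j.$$
Eq. (9) gives $c_k\ge8A_k\ge0$. For $j>k$, we have $c_j=c_k+\sum_{k<i\le j}B_i$. Summing the geometric weights therefore gives
$$\sum_{j>k}\omega_jc_j\le\omega_kc_k+2\sum_{i>k}\omega_iB_i. \tag{10}$$
The $k$-th expression in Eq. (9), evaluated at $S(w)-S(w')$ and divided by $\|w-w'\|_Y$, is at most
$$\begin{aligned}
&8(1-\omega_k)A_k+\sum_{j>k}\big[(1-\omega_j)B_j+2\omega_jA_j\big]\\
&\quad\le(1-\omega_k)c_k+\sum_{j>k}(1-\omega_j)B_j+\tfrac14\sum_{j>k}\omega_jc_j\\
&\quad\le\big(1-\tfrac34\omega_k\big)c_k+\sum_{j>k}\big(1-\tfrac12\omega_j\big)B_j\\
&\quad\le1-\tfrac12\omega_\ell,
\end{aligned}$$
where the second inequality uses Eq. (10) and the last uses $c_k+\sum_{j>k}B_j=1$. Since $2^{\ell+1}\le\kappa$, the final value is at most $\gamma$. $\square$

**Lemma 6.** *The maps $S$ and $\widetilde S$ have the following properties.*

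*(a) $\|\widetilde S(w)-S(w)\|_Y=8$ for every $w$, and $\|S(0)\|_Y=\ell$.*

*(b) $\widetilde S(V_t)\subseteq V_{t+1}$ for $0\le t\le N$.*

*(c) $\|w-S(w)\|_Y\ge\ell/2$ for every $w\in V_N$.*

*Proof.* (a) The difference $\widetilde S(w)-S(w)$ has zero $b$-blocks and $a$-blocks of sup norm one. The vector $S(0)$ has zero $a$-blocks and $b$-blocks of sup norm one.

(b) The two components of $\widetilde S(a,a)$ coincide. Since $\varphi(0)=0$, their blocks are supported on the first $t+1$ coordinates.

(c) Let $w=(a,a)\in V_N$, fix $j$, and write $u=\omega_ja_j$. Since $u_D=0$, there is a first index $i$ with $u_i\le1/2$. Either $i=1$ or $u_{i-1}>1/2$, so $H(u)_i=1$. Thus the $j$-th $b$-block of $w-S(w)$, which equals $u-H(u)$, has sup norm at least $1/2$. Taking $k=0$ in Eq. (9) proves the claim. $\square$

*Proof of Theorem 2.* Replacing $T(x)$ by $cT(x/c)$, and rescaling the oracle in the same way, multiplies $r$ and $\delta$ by $c$ and preserves $\alpha$ and $\gamma$. We may therefore assume $r=\ell/3$. Eq. (4) becomes
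$$\alpha r+\delta\ge32/3. \tag{11}$$

*Part (a).* The norm in Eq. (9) is polyhedral. Hence there is a finite family of linear functionals $\psi_1,\dots,\psi_d$, closed under negation, with $\|w\|_Y=\max_i\psi_i(w)$. The map $\Psi=(\psi_1,\dots,\psi_d)$ embeds $Y$ isometrically in $(\mathbb R^d,\|\cdot\|_\infty)$. Define
$$T_i(x)=\inf_{w\in Y}\Big\{\psi_i(S(w))+\gamma\max_{i'}\big(x_{i'}-\psi_{i'}(w)\big)\Big\}.$$
The inner maximum is at least $\|w\|_Y-\|x\|_\infty$, and Lemma 5 gives $\psi_i(S(w))\ge\psi_i(S(0))-\gamma\|w\|_Y$. Thus the infimum is finite.

The map $T$ is order preserving and satisfies $T(x+c\mathbf 1)=T(x)+\gamma c\mathbf 1$. These two properties make it a $\gamma$-contraction in the sup norm.

At $x=\Psi w'$, the expression inside the infimum is $\psi_i(S(w))+\gamma\|w'-w\|_Y$. By Lemma 5, it is minimized at $w=w'$. Hence $T\circ\Psi=\Psi\circ S$, and $\|F(0)\|_\infty=\ell=3r$.

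For $w\in V_N$, let the oracle return $\Psi(w-\widetilde S(w))$ at $\Psi w$. Let it be exact elsewhere. By Lemma 6, every point of $\Psi V_N$ has residual at least $\ell/2\ge r$ and oracle error $8$. Eq. (11) shows that the oracle satisfies Eq. (1).

By Lemma 6(b) and induction, the $t$-th query of a span algorithm lies in $\Psi V_{t-1}$ and its answer lies in $\Psi V_t$. The output therefore lies in $\Psi V_N$, where the residual is at least $r$.

*Part (b).* Let $M=2\ell D$. Identify $Y$ with $\mathbb R^M$ through a basis whose first $\ell t$ vectors span $V_t$ for every $t\le D$. Let $P_t$ be the coordinate projection onto $V_t$. Choose $C\ge1$ with $\|w\|_Y\le C|w|$ for all $w$, and set
$$\tau=\min\Big\{\frac18,\frac1\ell,\frac\alpha2,\frac\xi2\Big\},\qquad d=M+\Big\lceil\frac{100(N+1)C^2M}{\tau^2}\Big\rceil.$$
Draw $U\in\mathbb R^{d\times M}$ uniformly among matrices with orthonormal columns, and define
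$$\|x\|=\max\big\{\|U^\top x\|_Y,\ |x-UU^\top x|\big\},\qquad T(x)=US(U^\top x).$$
By Lemma 5, $T$ is a $\gamma$-contraction in this norm. Moreover,
$$\|F(x)\|=\max\big\{\|U^\top x-S(U^\top x)\|_Y,\ |x-UU^\top x|\big\}, \tag{12}$$
so $\|F(0)\|=3r$.

We first analyze an idealized interaction. Let $x_1,\dots,x_N$ be the queries and $x_{N+1}$ the output. Write
$$w_t=P_{t-1}U^\top x_t,\qquad x_t^\perp=x_t-Uw_t,\qquad\sigma_t=|x_t^\perp|.$$
A residual query is answered by $x_t-U\widetilde S(w_t)$. A norm query is answered by $\max\{\|w_t\|_Y,\sigma_t\}$.

By Lemma 6(b), the $t$-th answer depends only on $x_t$ and the first $\ell t$ columns of $U$. Therefore, $x_t$ and $x_t^\perp$ are determined by the algorithm's randomness and the first $\ell(t-1)$ columns. Conditioned on these, each remaining column is uniform on the unit sphere of the orthogonal complement of the known columns. This complement contains $x_t^\perp$ and has dimension at least $d-M$.

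The conditional expectation of $|U^\top x_t^\perp|^2$ is thus at most $M\sigma_t^2/(d-M)$. By Markov's inequality and a union bound, with probability at least $0.99$ we have $C|U^\top x_t^\perp|\le\tau\sigma_t$ for all $t\le N+1$. Since $U^\top x_t^\perp=U^\top x_t-w_t$, this event implies
$$\|U^\top x_t-w_t\|_Y\le\tau\sigma_t,\qquad(1-\tau)\sigma_t\le|x_t-UU^\top x_t|\le\sigma_t. \tag{13}$$

Work on this event and let $R_t=\|F(x_t)\|$. Eqs. (12)–(13) give $\sigma_t\le2R_t$. Since $I-S$ is $2$-Lipschitz and $w_t\in V_N$, Lemma 6(c) gives
$$R_t\ge\ell/2-2\tau\sigma_t\ge\ell/2-4\tau R_t.$$
As $\tau\le1/8$, it follows that $R_t\ge\ell/3=r$ for all $t\le N+1$.

We next check that all answers are admissible on this event. By Eq. (13), a norm answer has error at most $\tau\sigma_t\le2\tau\|x_t\|\le\xi\|x_t\|$. A residual answer has error
$$\begin{aligned}
\|\widetilde S(w_t)-S(U^\top x_t)\|_Y&\le8+\tau\sigma_t\\
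&\le8+2\tau r+2\tau(R_t-r)\\
&\le\tfrac{32}3+\alpha(R_t-r)\\
&\le\alpha R_t+\delta,
\end{aligned}$$
where the first step uses Lemmas 5 and 6(a), the third uses the choice of $\tau$, and the last uses Eq. (11).

Let the actual oracle give the idealized answer whenever it is admissible, and the exact answer otherwise. This oracle is always valid, and the two interactions coincide on the event above. Averaging over $U$ gives a fixed instance on which the output has residual at least $r$ with probability at least $0.99$. $\square$

### A.3 The Sup Norm

*Proof of Theorem 3.* Eq. (1) gives $\|F(x_0)\|_\infty\le r_0$, and $r_0\ge r_\infty$ by definition. Suppose $\|F(x_t)\|_\infty\le r_t$. The oracle error is then at most $e_t=\alpha r_t+\delta$, and
$$\eta_t=\tfrac12(r_t-e_t)\in[0,r_t/2].$$
Write $\sigma=\mathrm{sign}(G(x_t))$ and fix a coordinate $i$.

If $|F_i(x_t)|>e_t$, then $\sigma_i$ is the sign of $F_i(x_t)$, so
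$$|F_i(x_t)-\eta_t\sigma_i|\le\max\{r_t-\eta_t,\eta_t\}=r_t-\eta_t.$$
Otherwise, $|F_i(x_t)-\eta_t\sigma_i|\le e_t+\eta_t=r_t-\eta_t$. Consequently,
$$\begin{aligned}
\|F(x_{t+1})\|_\infty&\le\|F(x_t)-\eta_t\sigma\|_\infty+\|T(x_{t+1})-T(x_t)\|_\infty\\
&\le r_t-(1-\gamma)\eta_t=r_{t+1},
\end{aligned}$$
which completes the induction. $\square$
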